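# Local RKHS norms are global in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) needs an upper bound on the norm of the reward in a reproducing kernel Hilbert space (RKHS). Tokmak et al. (2025) propose to bound this norm on small cubes, where it may be lower. We determine how much lower it can be. For a Matérn-$\nu$ kernel with length scale $\ell$ on $[0,1]^n$, a cube of edge $\Delta\gtrsim n^{-1/2}$ saves a fraction of order $\min\{1,(\Delta\ell)^{-2\nu}\}$ of the squared norm of their random rewards, with constants independent of $n$. Under the scaling $\ell\propto\sqrt n$, the local norms on all cubes of a fixed size therefore converge to the global norm. This follows from a bound for all isotropic kernels and from dimension-free upper and lower bounds on extrapolation from a cube. For balls, we obtain the exact limit law.

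## 1 INTRODUCTION

Safe BO algorithms such as SafeOpt (Sui et al., 2015) try a parameter only after certifying that its reward exceeds a threshold. The certificate weakens as the assumed RKHS norm grows. A reward that is steep somewhere can thus slow down exploration everywhere.

Tokmak et al. (2025) respond by over-estimating the norm separately on cubes around the samples. They reason that steep behavior in distant, unsafe regions need not affect the norm on a small cube. No valid estimate can fall below the true local norm, so the size of that norm limits every method of this kind.

Two extremes are known. For the Gaussian kernel, analyticity makes local and global norms equal. A Matérn RKHS contains compactly supported bumps, which suggests that local norms ignore whatever lies a few length scales away. We show that this picture fails as the dimension grows.

**Contribution.** We prove that, for every isotropic kernel, each cube retains nearly all of the norm of a kernel expansion below an explicit frequency (Theorem 1). For Matérn kernels, we determine up to constants how much of a kernel translate a cube misses, wherever its center lies (Theorem 2). For balls, we find the sharp constant (Theorem 3). These results bound the gain of any local norm estimator (Corollary 1). They also show that the kernel-metric certificate of Tokmak et al. (2025) falls short of the best possible reach by a factor of order $\sqrt n$ (Corollary 2).

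## 2 PROBLEM SETTING AND PRELIMINARIES

**Problem setting.** Let $\mathcal A=[0,1]^n$, and let $H_k$ be the closed span of the functions $k(\cdot,x)$, $x\in\mathcal A$, with norm $\|\cdot\|_k$. The local norm on $D\subseteq\mathcal A$ is the RKHS norm of the restriction,
$$\|f\|_D=\min\{\|g\|_k: g=f\text{ on }D\}=\|P_Df\|_k,$$
where $P_D$ projects onto the closed span of $k(\cdot,a)$, $a\in D$ (Aronszajn, 1950). It increases with $D$. We study the saving $\|f\|_k^2-\|f\|_D^2$. For a single translate, it equals
$$\sigma_D^2(x)=1-\|k(\cdot,x)\|_D^2,$$
the Gaussian process variance at $x$ given all exact values on $D$. Cubes are closed and axis-parallel.

**Kernels.** We consider isotropic kernels $k(a,a')=\int e^{i\xi\cdot(a-a')}\,d\mu(\xi)$, where $\mu$ is a rotation-invariant probability measure. For the Matérn kernel with smoothness $\nu>0$ and length scale $\ell$, the density of $\mu$ is proportional to $(\kappa^2+|\xi|^2)^{-s}$, where $\kappa=\sqrt{2\nu}/\ell$ and $s=\nu+n/2$.

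The constants $c,C,n_0$, and those implied by $\asymp$, depend **only on $\nu$** unless stated otherwise. We write $G_t$ for a gamma variable with shape $t$ and unit scale.

**Spectral representation.** Let $\|\cdot\|$ be the norm of $L^2(\mu)$. Put $e_x(\xi)=e^{i\xi\cdot x}$, and let $W_D$ be the closed span of $\{e_a:a\in D\}$. For a finite signed measure $u$ with total variation $\|u\|_1$, define $f_u=\int k(\cdot,x)\,du(x)$ and $\hat u=\int e_x\,du(x)$. The map $f_u\mapsto\hat u$ is an isometry, so
$$\|f_u\|_k^2-\|f_u\|_D^2=\operatorname{dist}(\hat u,W_D)^2,\qquad \sigma_D(x)=\operatorname{dist}(e_x,W_D).\tag{1}$$
We use (1) for arbitrary $D\subseteq\mathbb R^n$ and $x\in\mathbb R^n$.

## 3 LOWER BOUNDS ON LOCAL RKHS NORMS

We first bound the saving (Section 3.1) and then draw the consequences for safe BO (Section 3.2).

### 3.1 Theoretical analysis

The first theorem shows that a cube can miss only the high frequencies, up to an exponentially small error.

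**Theorem 1 (Cubes retain the low frequencies).** *There is a universal $c_0>0$ with the following property. Let $k$ be isotropic, $D$ a cube of edge $\Delta$, and $L\ge1$. Let $u$ be supported within distance $L\Delta\sqrt n$ of the center of $D$. Put*
$$K=\Big\lfloor \frac{c_0n}{L^2}\Big\rfloor,\qquad b=\frac{c_0\sqrt n}{\Delta L^2},\qquad \omega=\big\|\min\{1,|\xi|/b\}^K\big\|\le1.$$
*Then*
$$\sqrt{\|f_u\|_k^2-\|f_u\|_D^2}\le\big\|\hat u\,\mathbf 1_{|\xi|>b}\big\|+3\cdot2^{-K}\omega\,\|u\|_1 .$$

*Proof (Idea).* For most directions of $\xi$, the phase $\xi\cdot x$ is only of order $|\xi||x|/\sqrt n$. A short Taylor polynomial therefore approximates $e_x$ at low frequencies. We suppress this polynomial at the other frequencies by two cutoffs that can be realized inside the cube. Appendix B.1 contains the proof. ∎

For Matérn kernels, the resulting bound has the right order at every point of the domain.

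**Theorem 2 (Extrapolation from a cube).** *Let $k$ be Matérn, and let $D\subseteq\mathcal A$ be a cube of edge $\Delta$ with $n\Delta^2\ge n_0$. For $x\in\mathcal A$, put*
$$d=\frac{\operatorname{dist}(x,D)}{\sqrt n},\qquad \Lambda=\frac{\max\{d,\ d^2/\Delta\}}{\ell}.$$
*Then*
$$\sigma_D(x)\asymp\min\{1,\Lambda\}^\nu .$$
*Moreover, $\sigma_D(x)\to1$ along any such sequence with $n\to\infty$ and $\Lambda\to\infty$.*

*Proof (Idea).* Theorem 1 gives the upper bound. For the lower bound, we enlarge $D$ to a half-space or to a ball of radius $r$. At frequency $\rho$, a predictor based on the ball has almost no spherical harmonics of degree above $r\rho$, whereas $e_x$ does once $\rho$ is large. See Appendices B.2 and B.3. ∎

**Remark 1.** A small slope does not imply a small local norm. Fix $\ell$ and $\Delta\le1/2$, and let $f=k(\cdot,x)$ with $\operatorname{dist}(x,D)=n^{1/3}$. On $D$, both $f$ and its gradient are exponentially small in $n^{1/3}$. Nevertheless, $\|f\|_D^2=1-\Theta(n^{-\nu/3})$, while $\|f\|_k=1$.

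For balls, the transition can be located exactly.

**Theorem 3 (Limit law for balls).** *Let $k$ be Matérn, $D=\{a:|a|\le r\}$, and $|x|=R$. Let $n\to\infty$ with $R/r>1$ fixed and*
$$\frac{R^2-r^2}{\sqrt n\,r\,\ell}\to\Lambda\in(0,\infty).$$
*Then $\sigma_D^2(x)\to\mathbb P[G_\nu\le\nu\Lambda^2]$.*

*Proof (Idea).* At frequency $\rho$, the harmonic degree $j$ of $e_x$ concentrates where $j(j+n)=\rho^2R^2$. The ball recovers the degrees $j<r\rho$, and hence the frequencies below $nr/(R^2-r^2)$. See Appendix B.4. ∎

### 3.2 Consequences for safe BO

Tokmak et al. (2025) model the reward as
$$f=\sum_{i=1}^N\alpha_i\,k(\cdot,x_i),\tag{2}$$
with independent $\alpha_i$ uniform on $[-\bar\alpha,\bar\alpha]$ and $x_i$ uniform on $\mathcal A$. Their cubes depend on the data, so we bound all local norms simultaneously.

**Corollary 1 (Gain from locality).** *Let $k$ be Matérn, $\Delta\le1/2$, $n\Delta^2\ge n_0$, and $f$ as in (2).*

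*(a) Let $N\le4^{\lfloor c_0n\Delta^2\rfloor}$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, all cubes $D\subseteq\mathcal A$ of edge at least $\Delta$ satisfy*
$$\|f\|_D^2\ge\big(1-C\gamma^{-3}(\Delta\ell)^{-2\nu}\big)\|f\|_k^2 .$$

*(b) For every $N$ and every fixed cube $D\subseteq\mathcal A$ of edge $\Delta$,*
$$1-\frac{\mathbb E\|f\|_D^2}{\mathbb E\|f\|_k^2}\asymp\min\{1,(\Delta\ell)^{-2\nu}\}.$$
*The left-hand side tends to $1$ if $n\to\infty$ and $\Delta\ell\to0$.*

*Proof (Idea).* The bound in Theorem 1 does not depend on the position of the cube, which gives (a). Part (b) averages Theorem 2. See Appendix B.5. ∎

Two random points of $\mathcal A$ are about $\sqrt{n/6}$ apart, so their correlation vanishes unless $\ell\gtrsim\sqrt n$. High-dimensional BO accordingly uses $\ell\propto\sqrt n$ (Hvarfner et al., 2024). In that regime the saving is of order $(n\Delta^2)^{-\nu}$. Every valid local over-estimate is then at least $(1-o(1))\|f\|_k$, unless the edge of the cube shrinks to order $n^{-1/2}$. This holds for any estimator and any amount of data.

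The next corollary concerns arbitrary rewards. Let $d_k(a,a')=\|k(\cdot,a)-k(\cdot,a')\|_k$ be the kernel metric.

**Corollary 2 (Arbitrary rewards).** *Let $k$ and $D$ be as in Theorem 2, and let $f\in H_k$.*

*(a) For all $a,a'\in\mathcal A$,*
$$|f(a)-f(a')|\le\|f\|_D\,d_k(a,a')+C(\Delta\ell)^{-\nu}\|f\|_k .$$

*(b) Let $B\ge2\|f\|_k$ and $0<\varepsilon\le cB$. Put*
$$\lambda=\ell(\varepsilon/B)^{1/\nu},\qquad r_\varepsilon=\sqrt n\,\min\{\lambda,\sqrt{\Delta\lambda}\}.$$
*For $x\in\mathcal A$, consider the optimal interval $\{g(x): g=f\text{ on }D,\ \|g\|_k\le B\}$. Its half-width is at most $\varepsilon$ if $\operatorname{dist}(x,D)\le c\,r_\varepsilon$, and exceeds $\varepsilon$ if $\operatorname{dist}(x,D)\ge C\,r_\varepsilon$.*

*Proof.* We have $|f(a)-P_Df(a)|\le\sigma_D(a)\|f\|_k$ and $\Lambda\le1/(\Delta\ell)$. Also, $P_Df$ is $\|f\|_D$-Lipschitz with respect to $d_k$. Theorem 2 now gives (a).

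The functions in (b) are $P_Df+g'$ with $P_Dg'=0$ and $\|g'\|_k^2\le B^2-\|f\|_D^2$. The half-width is thus $\sigma_D(x)\sqrt{B^2-\|f\|_D^2}$ (Golomb and Weinberger, 1959). By Theorem 2, it is of order $B\min\{1,\Lambda\}^\nu$. Solving for $d$ gives (b). ∎

By (a), when $\Delta\ell$ is large, a substantial drop in an unsafe region inflates the local norm on every cube. Part (b) is the favorable side of the same effect. The condition $B\,d_k(a,x)\le\varepsilon$, which Tokmak et al. (2025) use to expand the safe set, reaches a distance independent of $n$. For fixed $\ell$, $\Delta$ and $\varepsilon/B$, the values on the cube determine the reward to the same accuracy up to a distance of order $\sqrt n$, and no further.

## 4 RELATED WORK

Local norms entered safe BO through Tokmak et al. (2024, 2025), and Fiedler et al. (2024) discuss the conservatism of global bounds. Wenzel et al. (2026) estimate norms from exact samples in low dimensions and note that their method can be localized. Dondjio and Karvonen (2026) obtain BO rates with locally adapted kernels, in which the local norm bounds enter as constants. We are not aware of an earlier dimension-explicit comparison of local and global Matérn norms. Equality for the Gaussian kernel is due to Steinwart et al. (2006). Classical bounds on $\sigma_D$ (Wendland, 2004) treat the dimension as fixed.

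The closest mathematical precedent is the theorem of Lévy (1962) that Brownian motion indexed by a Hilbert space is determined by its values on a ball. See also McKean (1963) and Bretagnolle and Dacunha-Castelle (1969). Our results are quantitative, finite-dimensional versions of that phenomenon. For scale-free polyharmonic kernels, the Green function of Boggio (1905) already contains, after inversion, the quantity $(R^2-r^2)/r$, and it suggested the form of Theorem 3. Results for balls do not give the upper bound of Theorem 2 by inclusion, because the ball inscribed in a cube is smaller than the circumscribed one by a factor $\sqrt n$.

We borrow several tools. Causal factorization and functions of exponential type are standard in prediction theory (Dym and McKean, 1976), as are spherical harmonics for isotropic fields (Yadrenko, 1983). Our radial cutoff is a fast decreasing polynomial in the sense of Ivanov and Totik (1990), built by the usual majority amplification. The decay factor in Lemma 1 is the one in Kapteyn's inequality for Bessel functions (Watson, 1944).

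## 5 LIMITATIONS

Our constants are far from optimized, so the theorems make no numerical prediction for the experiments of Tokmak et al. (2025), where $n\le8$. Those experiments also have small $\Delta\ell$, the side of the transition on which locality helps. We do not address the second benefit of their cubes, which is finer discretization.

Corollary 1 concerns the model (2). A general function in the Matérn RKHS can vanish on a cube, although it is then at most $C(\Delta\ell)^{-\nu}\|f\|_k$ in absolute value on all of $\mathcal A$. The positive half of Corollary 2(b) uses exact values on the whole cube, and we give no sample bound for it. Finally, we obtain sharp constants only for balls.

## 6 CONCLUSIONS

We determined the order of the saving from local Matérn norms on cubes, uniformly in the dimension. It is governed by $\Delta\ell$ and vanishes at the length scales used in high-dimensional BO. In that regime, better local norm estimation can gain little, while extrapolation has room to improve by a factor of order $\sqrt n$. How much of this room remains with finitely many noisy samples is open, as is the limit law for cubes.

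# Appendix

## A AUXILIARY FACTS

Write $\xi=\rho\theta$ with $\theta\in\mathbb S^{n-1}$. Let $\|g\|_\rho$ be the $L^2$ norm of $\theta\mapsto g(\rho\theta)$ under the uniform probability measure. Then $\|g\|^2$ is the average of $\|g\|_\rho^2$ over the law of $|\xi|$. For an interval $I$, the symbols $\mu(I)$ and $\mathbf 1_I$ refer to the event $|\xi|\in I$.

**Admissible predictors.** Suppose $w\in L^2(\mu)$ is the Fourier transform of a distribution with compact support in the interior of $D$. Then $w\in W_D$. Indeed, mollification gives smooth functions supported in $D$. Their transforms lie in $W_D$ and converge to $w$ by dominated convergence.

**The Matérn spectrum.** Under $\mu$, $\xi$ has the law of $\kappa Z/\sqrt{2G_\nu}$, where $Z$ is an independent standard normal vector. Hence $|\xi|$ has density
$$p(\rho)=\frac{2\kappa^{2\nu}}{\mathrm B(n/2,\nu)}\,\rho^{-2\nu-1}\big(1+\kappa^2/\rho^2\big)^{-s},$$
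and $\mathrm B(n/2,\nu)\asymp n^{-\nu}$. Put $\beta=\sqrt n/\ell$. For $n\ge2$:

- **(P1)** $\rho^{2\nu+1}p(\rho)$ is increasing.
- **(P2)** $p(\rho)\le C\beta^{2\nu}\rho^{-2\nu-1}$ for all $\rho$, and $p(\rho)\ge c\beta^{2\nu}\rho^{-2\nu-1}$ for $\rho\ge\beta$.
- **(P3)** $p\le C/\beta$. For $\rho\le\beta$, this uses $(1+\kappa^2/\rho^2)^s\ge c(\beta/\rho)^{2\nu+2}$, which follows from Bernoulli's inequality.
- **(P4)** $|\xi|/\beta$ converges in law to $\sqrt{\nu/G_\nu}$ as $n\to\infty$.

By (P2), the quantity $\omega$ of Theorem 1 satisfies
$$\mu\big((b,\infty)\big)\le\omega^2\le C(\beta/b)^{2\nu}\qquad\text{if }K\ge\nu+1.\tag{3}$$

**Harmonic degree.** Let $J$ act on spherical harmonics of degree $j$ as multiplication by $j$. Then $\mathcal L=J(J+n-2)$ is minus the spherical Laplacian. For $x=(R,0,\dots,0)$,
$$\mathcal Le_x=\big(\rho^2R^2(1-\theta_1^2)+i\rho R(n-1)\theta_1\big)e_x .$$
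Since $\mathbb E\theta_1^2=1/n$ and $\mathbb E\theta_1^4\le3/n^2$, every $x$ with $|x|=R$ satisfies
$$\|(\mathcal L-\rho^2R^2)e_x\|_\rho^2\le\frac{3\rho^4R^4}{n^2}+n\rho^2R^2,\qquad \|Je_x\|_\rho\le\rho R.\tag{4}$$

## B PROOFS

### B.1 Proof of Theorem 1

After translating and scaling, $D=[-2,2]^n$, and $|x|\le4L\sqrt n$ on the support of $u$. We prove the bound with
$$M=\lceil10^9L^2\rceil,\qquad K=\lfloor n/(50M)\rfloor,\qquad b=\sqrt{250n}/M .$$
Decreasing $K$ or $b$ weakens the bound, so the theorem follows with $c_0=10^{-11}$. The case $K=0$ is trivial. Otherwise, $n/100\le KM\le n/50$. Put
$$\tau=|\xi|^2/n,\qquad y=\tau/1000,\qquad v=M^2y=|\xi|^2/(4b^2).$$

Let $\operatorname{Maj}_m(q_1,\dots,q_m)$ be the probability that at least $m/2$ of $m$ independent coins succeed, where coin $i$ succeeds with probability $q_i$. This is a multilinear polynomial. If the $q_i\in[0,1]$ have mean $\bar q$, the Chernoff bound gives
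$$\operatorname{Maj}_m\le(2e\bar q)^{m/2},\qquad 1-\operatorname{Maj}_m\le\big(2e(1-\bar q)\big)^{m/2}.\tag{5}$$

**Step 1: a cutoff supported in the cube.** Let $\varphi(t)=\sin^2(t/2)/(t/2)^2$, the characteristic function of the triangular law on $[-1,1]$. It satisfies $0\le\varphi\le1$, $1-\varphi(t)\le t^2/12$, and $\int\varphi=2\pi$. Define
$$V(\xi)=\operatorname{Maj}_n\big(\varphi(\xi_1),\dots,\varphi(\xi_n)\big)\in[0,1].$$
By multilinearity, $V$ is the transform of a signed measure on $[-1,1]^n$. By (5),
$$1-V\le(\tau/2)^{n/2}.\tag{6}$$

Let $m=\lceil n/2\rceil$. The density of $(\theta_1,\dots,\theta_m)$ is at most
$$\frac{\Gamma(n/2)}{\pi^{m/2}\,\Gamma((n-m)/2)}\le\Big(\frac n{2\pi}\Big)^{m/2}.$$
A union bound over the sets of $m$ successful coins therefore gives, for $y>1$,
$$\|V\|_\rho^2\le\mathbb E_\theta V\le2^n\Big(\frac n{2\pi}\Big)^{m/2}\Big(\frac{2\pi}\rho\Big)^m\le\Big(\frac{32\pi}{\tau}\Big)^{n/4}\le(4y)^{-n/4}.\tag{7}$$

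**Step 2: a radial polynomial cutoff.** With the Chebyshev polynomials $T_j$, let
$$q(y)=M^{-2}\sum_{i,j=1}^MT_{|i-j|}(1-2y),\qquad \chi=\operatorname{Maj}_{2K}(q,\dots,q).$$
If $y=\sin^2\phi\le1$, then $q=\sin^2(M\phi)/(M\sin\phi)^2$, so $0\le q\le\min\{1,1/v\}$. Moreover,
$$1-q=2M^{-2}\sum_{i,j}\sin^2\big((i-j)\phi\big)\le2yM^{-2}\sum_{i,j}(i-j)^2\le v/3 .$$
By (5),
$$0\le\chi\le\min\{1,(6/v)^K\},\qquad 1-\chi\le(2v)^K\qquad(y\le1).\tag{8}$$
For $y>1$, the bound $|T_j(t)|\le(2|t|)^j$ for $|t|\ge1$ gives $|q|\le(4y)^{M-1}$. Hence
$$|\chi|\le(|q|+|1-q|)^{2K}\le(4y)^{2KM}\qquad(y>1).\tag{9}$$

**Step 3: the predictor.** Define
$$E_x(\xi)=\sum_{j<K}\frac{(i\xi\cdot x)^j}{j!},\qquad w_x=V\chi E_x,\qquad \psi=V\chi\,\mathbf 1_{y\le1}\in[0,1].$$
We claim that, for all $\rho$,
$$\|w_x-\psi e_x\|_\rho\le2^{-K}\min\{1,\rho/b\}^K.\tag{10}$$

We have $|e_x-E_x|\le|\xi\cdot x|^K/K!$ and $\mathbb E\theta_1^{2K}\le(2K-1)!!/n^K\le2^KK!/n^K$. Therefore
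$$\|e_x-E_x\|_\rho^2\le\Big(\frac{2e\tau|x|^2}{K}\Big)^K\le\Big(\frac{10^7L^2v}{M}\Big)^K\le\Big(\frac v{24}\Big)^K.$$
For $y\le1$, (8) thus bounds the left-hand side of (10) by
$$\min\{1,(6/v)^K\}\,(v/24)^{K/2}\le2^{-K}\min\{1,4v\}^{K/2},$$
which is the claim.

For $y>1$, we have $\rho>b$ and
$$|E_x|\le1+(e|\xi||x|/K)^K\le2(M^2\sqrt y)^K\le(4y)^{KM}.$$
With (7) and (9), this gives $\|w_x\|_\rho\le(4y)^{3KM-n/8}\le4^{-K}$. This proves (10).

**Step 4: conclusion.** The function $w=\int w_x\,du(x)$ is $V$ times a polynomial, so it is the transform of a distribution supported in $[-1,1]^n$. By (10) and Minkowski's inequality,
$$\|w-\psi\hat u\|\le2^{-K}\omega\|u\|_1 .$$
In particular $w\in L^2(\mu)$, and hence $w\in W_D$.

For $|\xi|\le b$, we have $\tau/2\le2v\le1/2$. So (6) and (8) give $1-\psi\le2(2v)^K\le2\cdot2^{-K}(|\xi|/b)^K$. Since $|\hat u|\le\|u\|_1$,
$$\|(1-\psi)\hat u\|\le\|\hat u\,\mathbf 1_{|\xi|>b}\|+2\cdot2^{-K}\omega\|u\|_1 .$$
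Adding the last two displays and using (1) completes the proof. ∎

### B.2 Frequencies that a ball cannot recover

**Lemma 1.** *Let $k$ be Matérn, $n\ge2$, $D=\{|a|\le r\}$, and $|x|=R$. Fix $0<z_1<z_2<1$ and $\epsilon\in(0,1)$. For $b>0$, put $K=\lceil rb\rceil$ and $I=[z_1b,z_2b]$, and suppose that*
$$K(K+n)\le(1-\epsilon)(z_1bR)^2 .$$
*Then every $w\in W_D$ satisfies*
$$\|(e_x-w)\mathbf 1_I\|\ge(1-\eta)\sqrt{\mu(I)}-C\,\Omega^K\,\|w\mathbf 1_{|\xi|>b}\|,\qquad \eta=\frac1\epsilon\sqrt{\frac3{n^2}+\frac n{(z_1bR)^2}},$$
*where $C$ and $\Omega<1$ depend only on $\nu,z_1,z_2$.*

*Proof.* Let $\Pi$ project, on each sphere, onto the harmonics of degree at least $K$. For $\rho\in I$, every eigenvalue of $\mathcal L$ on degrees below $K$ is at most $(1-\epsilon)\rho^2R^2$. So (4) gives $\|e_x-\Pi e_x\|_\rho\le\eta$. By the triangle inequality, it suffices to prove
$$\|(\Pi w)\mathbf 1_I\|\le C\,\Omega^K\|w\mathbf 1_{|\xi|>b}\|.\tag{11}$$

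By density, we may assume that $w$ is a finite combination of functions $e_a$ with $|a|\le r$. Define
$$F(\zeta)=\Pi[\theta\mapsto w(\zeta\theta)].$$
This is an entire function with values in $L^2(\mathbb S^{n-1})$, whose norm we denote by $|\cdot|$. It satisfies $|F(\zeta)|=O(e^{r|\operatorname{Im}\zeta|})$, and $|F(\pm t)|\le\|w\|_t$ for $t>0$. The coefficient of $\zeta^j$ in $w(\zeta\theta)$ is a polynomial of degree $j$ in $\theta$. Hence $F$ vanishes to order at least $K$ at $0$.

On the plane slit along $\{t\in\mathbb R:|t|\ge b\}$, let $S(\zeta)=\sqrt{b^2-\zeta^2}$ be the principal root. It satisfies $\operatorname{Re}S\ge|\operatorname{Im}\zeta|$. Thus
$$H(\zeta)=F(\zeta)\,e^{-rS}\Big(\frac{b+S}\zeta\Big)^K(b+S)^{-\nu-1}$$
is holomorphic there and is $O(|\zeta|^{-\nu-1})$ at infinity. On both sides of the slits, $S$ is imaginary and $|b+S|=|t|$, so $|H(t)|=|F(t)|\,|t|^{-\nu-1}$. For $\rho\in I$, Cauchy's formula and the Cauchy–Schwarz inequality give
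$$|H(\rho)|\le C\int_b^\infty\|w\|_t\,t^{-\nu-2}\,dt\le\frac Cb\Big(\int_b^\infty\|w\|_t^2\,t^{-2\nu-1}\,dt\Big)^{1/2}.$$

The function $z\mapsto ze^{\sqrt{1-z^2}}/(1+\sqrt{1-z^2})$ increases strictly to $1$ on $(0,1]$. Let $\Omega$ be its value at $z_2$. Since $rb\le K$, we have $|F(\rho)|\le\Omega^K(2b)^{\nu+1}|H(\rho)|$ on $I$. By (P1), $p(\rho)t^{-2\nu-1}\le p(t)\rho^{-2\nu-1}$ for $t\ge\rho$. Consequently,
$$|F(\rho)|^2p(\rho)\le C\,\Omega^{2K}b^{2\nu}\rho^{-2\nu-1}\|w\mathbf 1_{|\xi|>b}\|^2 .$$
Integrating over $I$ proves (11). ∎

### B.3 Proof of Theorem 2

The case $d=0$ is trivial. Note that $d\le1$, $\Delta\le1$, and $n\ge n_0$.

**Upper bound.** Choose a cube $D'\subseteq D$ of edge $\Delta'=\min\{d,\Delta\}$ that contains the point of $D$ closest to $x$. Apply Theorem 1 to $D'$, with $u$ the unit mass at $x$ and $L=2d/\Delta'\le2/\Delta$. For $n_0$ large, $K\ge\nu+1$. Also, $\beta/b=4\Lambda/c_0$. By (3),
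$$\sigma_D(x)\le\sigma_{D'}(x)\le4\omega\le C\Lambda^\nu .$$
Trivially, $\sigma_D(x)\le1$ as well.

**Lower bound, Case I: $d\le5\Delta$.** By convexity and isotropy, we may assume that $D\subseteq\{a_1\le0\}$ and $x=(d\sqrt n,0,\dots,0)$. Write $\xi=(\xi_1,\xi')$ and $g=\sqrt{\kappa^2+|\xi'|^2}$.

Given $\xi'$, the density of $\xi_1$ is proportional to $|g+i\xi_1|^{-2s}$. Up to a constant, this is the squared modulus of the Fourier transform of $h(t)=t^{s-1}e^{-gt}\mathbf 1_{t>0}$. By Plancherel's theorem, conditionally on $\xi'$, the function $e_a$ corresponds isometrically to $e^{i\xi'\cdot a'}h(a_1-\cdot)/\|h\|_2$. For $a\in D$, this function vanishes on $(0,\infty)$. So no predictor recovers the part of $e_x$ on that half-line, and
$$\sigma_D^2(x)\ge\mathbb E\,\frac{\int_0^{d\sqrt n}h^2}{\int_0^\infty h^2}\ge\mathbb P\big[G_{2s-1}\le2d\sqrt n\,|\xi'|\big].$$
Here $|\xi'|^2=\kappa^2G_{(n-1)/2}/G_\nu$, and the three gamma variables are independent.

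By Chebyshev's inequality, $G_{2s-1}\le2n$ and $G_{(n-1)/2}\ge n/4$ with probability at least $1-C/n$. Hence
$$\sigma_D^2(x)\ge(1-C/n)\,\mathbb P\big[G_\nu\le\nu d^2/(2\ell^2)\big].$$
Since $d/\ell\ge\Lambda/5$, both the lower bound and the limit statement follow.

**Lower bound, Case II: $d>5\Delta$.** Replace $D$ by its circumscribed ball, of radius $r=\Delta\sqrt n/2$. This can only decrease $\sigma_D(x)$. The distance $R$ from $x$ to the center satisfies $10r\le d\sqrt n\le R\le\sqrt n$. Put $t_0=20nr/R^2$. Then
$$rt_0\ge5n_0,\qquad \beta/t_0\ge\Lambda/10 .$$

For $t\ge t_0$, we use Lemma 1 with $b=4t$, $I=[t,2t]$, and $\epsilon=1/2$. Its hypothesis holds because $K\le5rt$ and
$$K(K+n)\le25r^2t^2+5rtn\le t^2R^2/2 .$$
Moreover, $\eta^2\le12/n^2+1/(5rt)$. Let $w$ be the projection of $e_x$ onto $W_D$, and let $\sigma=\|e_x-w\|$. The lemma gives
$$\|(e_x-w)\mathbf 1_{[t,2t]}\|\ge(1-\eta)\sqrt{\mu([t,2t])}-C\,\Omega^{4rt}\Big(\sqrt{\mu((4t,\infty))}+\sigma\Big).\tag{12}$$

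Take $t=\max\{t_0,\beta\}$. By (P2), both masses in (12) are of order $(\beta/t)^{2\nu}$. The left-hand side is at most $\sigma$. Choosing $n_0$ large makes $\eta$ and $\Omega^{4rt}$ as small as needed. Thus
$$\sigma\ge c(\beta/t)^\nu\ge c\min\{1,\Lambda\}^\nu .$$

Finally, let $n,\Lambda\to\infty$ and fix an integer $m$. Eventually, (12) applies to all $t=2^j\beta$ with $-m\le j<m$, and $rt\to\infty$ for each of them. Summing the squares over these intervals gives
$$\sigma^2\ge\mu([2^{-m}\beta,2^m\beta])-o(1).$$
By (P4), letting $m\to\infty$ shows that $\sigma\to1$. ∎

### B.4 Proof of Theorem 3

Scale so that $r=1$, and put $t_*=1/(R^2-1)$. Then $\beta/(nt_*)\to\Lambda$. By (P4), $|\xi|/n$ converges in law to a variable $X$ with a density on $(0,\infty)$, and
$$\mathbb P[X>t_*]=\mathbb P[G_\nu\le\nu\Lambda^2].$$

**Lower bound.** Fix $t>t_*$, so that $1+1/t<R^2$. Choose $z\in(0,1)$ and $\epsilon>0$ with $1+1/t<(1-2\epsilon)z^4R^2$. For $j=0,\dots,m-1$, take $z_1=z^2$, $z_2=z$, and $b=ntz^{-j-2}$.

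Then $K(K+n)/b^2\le1+1/t+o(1)$, so Lemma 1 applies for large $n$. Also, $\eta\to0$ and $K\to\infty$. Apply the lemma to the projection $w$ of $e_x$, which has $\|w\|\le1$, and sum the squares over the $m$ adjacent intervals. This gives
$$\liminf\sigma_D^2(x)\ge\mathbb P[t\le X\le tz^{-m}].$$
Let $m\to\infty$ and then $t\downarrow t_*$.

**Upper bound.** Let $\mathcal H=L^2\big((0,\infty),d\rho/n;L^2(\mathbb S^{n-1})\big)$. By (P3), $\|\cdot\|$ is bounded by a constant multiple of the norm of $\mathcal H$, uniformly in $n$.

On harmonics of degree $j$, consider the Hankel transform with kernel $\sqrt{\rho y}\,\mathsf J_{j-1/2}(\rho y)$, where $\mathsf J$ is the Bessel function. It is unitary on $L^2(0,\infty)$. Let $A$ be the self-adjoint operator on $\mathcal H$ that these transforms turn into multiplication by $y^2$. By Bessel's equation, on smooth functions with compact support in $\rho>0$,
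$$A=-\partial_\rho^2+\rho^{-2}J(J-1).$$

*Spectral values below one are admissible.* Let $\Phi$ be continuous and compactly supported in $(-\infty,y_1^2]$, where $0<y_1<1$. We claim that $\Phi(A)g\in W_D$ for every $g\in\mathcal H$. Its component of degree $j$ is a finite sum of terms
$$Y(\theta)\int_0^{y_1}\sqrt{\rho y}\,\mathsf J_{j-1/2}(\rho y)\,h(y)\,dy,$$
with $Y$ a harmonic of degree $j$ and $h\in L^2$.

By Poisson's integral, $\sqrt t\,\mathsf J_{j-1/2}(t)$ is a multiple of $t^j\int_{-1}^1\cos(tz)(1-z^2)^{j-1}dz$ for $j\ge1$, and of $\cos t$ for $j=0$. Each term is therefore the polynomial $\rho^jY(\theta)$ times a mixture of functions $\cos(z|\xi|)$ with $|z|\le y_1$. By the finite propagation speed of the wave equation, these are transforms of distributions supported in $\{|a|\le y_1\}$. Each component thus lies in $W_D$. So does their sum, which converges in $\mathcal H$.

*Approximate eigenfunctions.* Let $\bar y(t)>0$ solve $\bar y^2+\bar y/t=R^2$. Then $\bar y(t)<1$ exactly when $t<t_*$. For $\psi\in C_c^\infty(0,\infty)$, put $g_\psi=\psi(\rho/n)e_x$. We claim that
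$$Ag_\psi-g_{\bar y^2\psi}\to0\quad\text{in }\mathcal H.\tag{13}$$
Each derivative in $\rho$ produces a factor $1/n$ or $\theta\cdot x$, so $\partial_\rho^2g_\psi\to0$. Next, $j_0=\rho\,\bar y(\rho/n)$ satisfies $j_0(j_0+n)=\rho^2R^2$. For every $j\ge0$, it follows that
$$|j(j-1)-j_0^2|\le|j(j+n-2)-\rho^2R^2|+3j .$$
On the support of $g_\psi$, $\rho$ is of order $n$. So (4) gives $\|(J(J-1)-j_0^2)e_x\|_\rho=O(n^{3/2})$. Dividing by $\rho^2$ proves (13).

For nonreal $\zeta$, apply (13) to $\psi/(\bar y^2-\zeta)$. The resolvent has norm at most $1/|\operatorname{Im}\zeta|$, so
$$(A-\zeta)^{-1}g_\psi-g_{\psi/(\bar y^2-\zeta)}\to0 .$$
The functions $t\mapsto(t-\zeta)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Hence $\Phi(A)g_\psi-g_{\Phi(\bar y^2)\psi}\to0$ for every $\Phi\in C_0(\mathbb R)$.

Now take $0\le\psi\le1$ supported in $(0,t_*)$. Choose $\Phi$ as in the first claim, with $\Phi(\bar y^2)=1$ on the support of $\psi$. Then $\operatorname{dist}(g_\psi,W_D)\to0$, and so
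$$\limsup\sigma_D^2(x)\le\mathbb E\,(1-\psi(X))^2 .$$
Letting $\psi$ increase to the indicator of $(0,t_*)$ completes the proof. ∎

### B.5 Proof of Corollary 1

Write $f=f_u$ with $u=\sum_i\alpha_i\delta_{x_i}$, and let $U=N\bar\alpha^2/3$. The coefficients are independent and centered. Conditionally on the centers, therefore,
$$\mathbb E|\hat u(\xi)|^2=U\ \text{ for all }\xi,\qquad \mathbb E\|f\|_k^2=U,\qquad \mathbb E\|u\|_1^2\le NU .$$

**(a)** By monotonicity, it suffices to treat cubes of edge exactly $\Delta$. Theorem 1 applies to all of them with $L=1/\Delta$, and hence with $K=\lfloor c_0n\Delta^2\rfloor$ and $b=c_0\Delta\sqrt n$. It bounds every saving by the same random variable,
$$Y=2\|\hat u\,\mathbf 1_{|\xi|>b}\|^2+18\cdot4^{-K}\omega^2\|u\|_1^2 .$$
By (3) and $N\le4^K$, we have $\mathbb EY\le20U\omega^2\le CU(\Delta\ell)^{-2\nu}$. Markov's inequality gives $Y\le2\,\mathbb EY/\gamma$ with probability at least $1-\gamma/2$.

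Carbery and Wright (2001) show that a nonzero polynomial $Q$ of degree at most two in a log-concave random vector satisfies $\mathbb P[\,|Q|\le\epsilon\,\mathbb E|Q|\,]\le C\sqrt\epsilon$, with $C$ universal. Apply this to $\|f\|_k^2$ as a function of the coefficients, conditionally on the centers. It gives $\|f\|_k^2\ge c\gamma^2U$ with probability at least $1-\gamma/2$. The two events together imply (a).

**(b)** The cross terms have mean zero, so
$$\mathbb E\big[\|f\|_k^2-\|f\|_D^2\big]=U\,\mathbb E\,\sigma_D^2(x_1).$$
For $x=x_1$, the quantity $d^2$ is the average of $n$ independent variables in $[0,1]$. Each is the squared distance from a uniform point of $[0,1]$ to an interval of length at most $1/2$, and so has mean at least $1/96$. By Hoeffding's inequality, $d\ge1/10$ with probability at least $1-e^{-cn}$. On this event, $\Lambda\ge1/(100\Delta\ell)$, while $\Lambda\le1/(\Delta\ell)$ always holds. Both claims now follow from Theorem 2. ∎
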